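\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Ind}{\mathbf{1}}
\newcommand{\xplr}{\mathrm{xplr}}
\newcommand{\Rbar}{\overline{R}}
\newcommand{\Rhat}{\widehat{R}}
\newcommand{\bbar}{\overline{\beta}}
\newcommand{\pReg}{\mathrm{pseudoReg}}

\title{A counting proof of rate-adaptive model selection\\ for black-box contextual bandit algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Bibaut, Chambaz and van der Laan that their master algorithm, EnsBFC, attains the regret rate of the best of several contextual bandit algorithms. We give a short proof of the same bound, for the same algorithm and under the same assumptions.

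EnsBFC explores with probability $p_t$, and otherwise follows the winner of a comparison of its $J$ candidates at a common sample size. We count the sample sizes at which a wrong candidate wins. Markov's inequality shows that their expected number is finite. Up to time $T$, each of them costs at most $J^2/p_T=\mathcal{O}(\sqrt{T})$ rounds on average, because exploration moves the comparison on to the next sample size.

The proof needs neither the independence lemma of the original analysis nor any estimate of the distribution of the exploration counts.
\end{abstract}

\section{Introduction}\label{section:introduction}

In a stochastic contextual bandit problem, an agent repeatedly sees a random context, takes one of $K$ actions, and learns the reward of that action only. Which learning algorithm collects the most reward depends on the unknown environment. The purpose of model selection is to build a \textit{master} algorithm that shares the rounds among several \textit{base} algorithms and does about as well as the best of them.

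Existing masters follow a few different designs. CORRAL \citep{agarwal2017} and its stochastic version \citep{pacchiano2020a} run mirror descent over the base algorithms. \citet{arora2020} and \citet{cutkosky2020} study masters based on upper confidence bounds, and \citet{pacchiano2020b} balance candidate regret bounds and eliminate the algorithms that violate them. The master that concerns us is EnsBFC (Ensembling Bandits by Fair Comparison), due to \citet{bibaut2020}. It explores uniformly with a decaying probability. In all other rounds it compares the base algorithms on their first $N$ rewards, where $N$ is the smallest number of exploration rounds that any of them has received. Theorem 1 of \citet{bibaut2020} states that EnsBFC inherits the fastest regret rate among the base algorithms that converge to the best value.

The difficulty in proving this is that the sample size $N$ is random. The original proof first shows, by an induction involving two filtrations, that $N$ is independent of the data of the base algorithms. It then bounds the probability of a wrong choice at a fixed sample size $n$ by a multiple of $f(n)=\exp(-cn^{\kappa})$, with separate computations for candidates that have a worse limit and for those that have a worse rate. Finally, it has to bound $E[f(N)]$. This last step is justified there by Jensen's inequality, which for the convex function $f$ gives a lower bound. The step can be repaired by adding a lower tail estimate for $N$. Such estimates are the usual way to analyze randomized exploration: \citet{auer2002} use Bernstein's inequality for $\varepsilon$-greedy, and \citet{lee2021} use Freedman's inequality and a burn-in period for a master with a similar exploration schedule. These works concern other algorithms, and we know of no second proof of the theorem on EnsBFC.

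In this article, we prove the theorem without studying the law of $N$ or its dependence on the rewards. Call a sample size \textit{misleading} if a wrong candidate wins the comparison at that size. Whatever has happened so far, round $t$ explores a least explored algorithm with probability at least $p_t/J$, and this can happen only $J$ times before $N$ increases. So $N$ cannot stay long at a misleading value, and it is enough to show that the expected number of misleading values is finite. That is a statement about deterministic sample sizes, and one application of Markov's inequality proves it for both kinds of wrong candidate.

The ingredients have precedents. Paying for a run of mistakes with the randomly timed observation that ends it is familiar from label efficient learning and apple tasting \citep{helmbold1997,helmbold2000}. Summing over sample sizes instead of rounds is common in bandit theory \citep[see][]{lattimore2020}. From \citet{bibaut2020} we keep the decomposition of the regret by base algorithm and the comparison of the winner with an optimal candidate, both of which we derive again. Our contribution is the reduction of their theorem to a count of misleading sample sizes.

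Section \ref{section:setting} fixes the notation, section \ref{section:algorithm} recalls EnsBFC, and section \ref{section:guarantees} states the theorem. The proof is in appendix \ref{section:proof}, and appendix \ref{section:moments} restates the two assumptions as moment bounds.

\section{Problem setting}\label{section:setting}

The setting is that of \citet{bibaut2020}.

\subsection{Data of the master and of the base algorithms}\label{subsection:data}

There are $J$ base algorithms, indexed by $[J]:=\{1,\ldots,J\}$. In round $t$, the master sets an exploration indicator $D(t)\in\{0,1\}$ and calls an algorithm $\widehat{J}(t)$. A context $X(t)$ is drawn afresh from a fixed law, the action $A(t)\in[K]$ is drawn from the current policy of the called algorithm, and the reward $Y(t)$ is drawn from a fixed conditional law given $(A(t),X(t))$. Only the called algorithm receives the triple $(X(t),A(t),Y(t))$. We write $\mathcal{F}(t)$ for the $\sigma$-field generated by the first $t$ rounds.

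Among these rounds, let $n(j,t)$ be the number of calls to $j$, and $n^{\xplr}(j,t)$ the number of those that were exploration rounds. Set
\[
N(t):=\min_{j\in[J]}n^{\xplr}(j,t).
\]
At its $n$-th call, algorithm $j$ plays a policy $\pi(j,n)$ from its class $\Pi_j$, computed from its first $n-1$ triples, and obtains a reward $\widetilde{Y}(j,n)$.

\subsection{Risks and regret of the base algorithms}

Let $\mu(a,x)$ be the mean reward of action $a$ in context $x$, integrable in $x$. The risk of a policy is its negative expected reward, $R(\pi):=-E[\sum_a\pi(a,X)\mu(a,X)]$. Define
\[
R^*_j:=\inf_{\pi\in\Pi_j}R(\pi),\qquad
\Rbar(j,n):=\frac1n\sum_{k=1}^nR(\pi(j,k)),\qquad
\Rhat(j,n):=-\frac1n\sum_{k=1}^n\widetilde{Y}(j,k).
\]
The pseudo-regret of algorithm $j$ over $n$ calls is $\pReg(j,n):=nE[\Rbar(j,n)-R^*_j]$.

Let $R^*:=\min_jR^*_j$. Since $|R(\pi)|\le\sum_aE|\mu(a,X)|$, we can fix $B\ge1$ such that
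\begin{equation}\label{eq:range}
0\le R(\pi)-R^*\le B\qquad\text{for all }\pi\in\Pi_1\cup\dots\cup\Pi_J.
\end{equation}
The original proof uses both inequalities, with $B=1$.

\subsection{Regret of the master and adaptivity}

The master competes with the value $\mathcal{V}^*:=-R^*$, and its pseudo-regret is
\[
\pReg(T):=E\Big[\sum_{t=1}^T(\mathcal{V}^*-Y(t))\Big].
\]
Each base algorithm comes with a known exponent $\beta_j$, corresponding to a regret bound of order $n^{1-\beta_j}$. Let
\[
\mathcal{J}:=\{j:R^*_j=R^*\},\qquad
\beta(1):=\max_{j\in\mathcal{J}}\beta_j,\qquad
\mathcal{J}(1):=\{j\in\mathcal{J}:\beta_j=\beta(1)\},\qquad
\bbar:=\max_{j\in[J]}\beta_j.
\]

\begin{definition}[Adaptivity]\label{definition:adaptivity}
The master is rate-adaptive in pseudo-regret if $\pReg(T)=\mathcal{O}(T^{1-\beta(1)})$. It is minimax adaptive in pseudo-regret if, for every class $\Pi_j$ that contains an optimal measurable policy, $\pReg(T)$ grows no faster than the minimax regret rate of $\Pi_j$.
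\end{definition}

\section{Algorithm description}\label{section:algorithm}

EnsBFC has two tuning parameters $c_1,c_2>0$. In round $t$ it draws $D(t)$, independently of the past, from the Bernoulli law with parameter $p_t:=\min(1,c_2t^{-\bbar})$.
\begin{enumerate}
\item If $D(t)=1$, it draws $\widehat{J}(t)$ uniformly from $[J]$, again independently of the past.
\item If $D(t)=0$, it sets $n=N(t)=N(t-1)$ and takes for $\widehat{J}(t)$ a minimizer over $j\in[J]$ of
\begin{equation}\label{eq:criterion}
\Rhat(j,n)+c_1n^{-\beta_j}.
\end{equation}
\end{enumerate}
Ties, and the choice when $n=0$, may be settled arbitrarily on the basis of the past.

As $\sum_tp_t=\infty$, every algorithm is almost surely called infinitely often, so $\Rbar(j,n)$ and $\Rhat(j,n)$ are defined for all $n\ge1$. Whether round $t$ is the $n$-th call to $j$ is decided before $X(t)$ is drawn. Summing over $t$, we see that, given the first $n-1$ triples of $j$, its next triple is distributed as one round of $\pi(j,n)$. The triples of $j$ therefore have the same law as in a run of $j$ on its own.

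\section{Regret guarantees of the master algorithm}\label{section:guarantees}

We work under the two assumptions of \citet{bibaut2020}. The first is a high probability regret bound for each base algorithm, relative to its own class.

\begin{assumption}[Concentration]\label{assumption:concentration}
We have $\beta_1,\ldots,\beta_J\in(0,1/2]$, and there are $C_0\ge0$ and $C_1,C_2,\nu_1,\ldots,\nu_J>0$ such that, for all $j\in[J]$, $n\ge1$ and $x\in[0,1]$,
\[
P\big[\Rbar(j,n)-R^*_j\ge C_0n^{-\beta_j}+x\big]\le C_1\exp\big(-C_2(nx^{1/\beta_j})^{\nu_j}\big),
\qquad \Rbar(j,n)\ge R^*_j.
\]
\end{assumption}

The second controls the noise in the rewards.

\begin{assumption}[Sub-Gaussian rewards]\label{assumption:noise}
For all $t\ge1$ and $\lambda\in\mathbb{R}$, the variable $\varepsilon_t:=Y(t)-E[Y(t)\mid\mathcal{F}(t-1)]$ satisfies $E[e^{\lambda\varepsilon_t}\mid\mathcal{F}(t-1)]\le e^{\lambda^2/2}$.
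\end{assumption}

By the \textit{constants of the problem} we mean $J$, $B$, $c_1$, $c_2$, the constants of assumption \ref{assumption:concentration}, and the gap $\Delta:=\min_{j\notin\mathcal{J}}(R^*_j-R^*)$, with $\Delta:=\infty$ if $\mathcal{J}=[J]$.

\begin{theorem}[Theorem 1 of \citealp{bibaut2020}]\label{thm:main}
Under assumptions \ref{assumption:concentration} and \ref{assumption:noise}, there is $C>0$, depending only on the constants of the problem, such that EnsBFC satisfies
\[
\pReg(T)\le CT^{1-\beta(1)}\qquad\text{for all }T\ge1.
\]
If moreover the regret bound of each base algorithm is minimax for its class, then EnsBFC is minimax adaptive in pseudo-regret.
\end{theorem}

\begin{remark}
As in the original proof, $C$ depends on $\Delta$. Both forms of adaptivity describe the growth in $T$ in a given environment. For obstructions to guarantees that hold uniformly over environments, see \citet{pacchiano2020a} and \citet{marinov2021}.
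\end{remark}

\begin{remark}
Bounds for algorithms such as UCB have $C_0n^{-\beta_j}\log^r(en)$, for some $r>0$, in place of $C_0n^{-\beta_j}$. The same proof then gives $\pReg(T)\le CT^{1-\beta(1)}\log^r(eT)$. Indeed, the first bound of lemma \ref{lemma:moments} gains a factor $\log^r(en)$, and the series in the proof of lemma \ref{lemma:few} becomes $\sum_nn^{-2}\log^{rq}(en)$, which still converges.
\end{remark}

\subsection{Comments on the nature of the proof: counting sample sizes}\label{subsection:comments}

We call $n\ge1$ \textit{misleading} if some $j\notin\mathcal{J}(1)$ minimizes \eqref{eq:criterion}, and we count $n=0$ as misleading too. Let $M$ be the number of misleading sample sizes over the whole infinite run. The proof establishes
\begin{equation}\label{eq:main}
\pReg(T)\le\sum_{j\in\mathcal{J}(1)}\pReg(j,T)+B\sum_{t=1}^Tp_t+\frac{BJ^2}{p_T}\,E[M].
\end{equation}
The three terms are the regret of the optimal candidates, the cost of exploring, and the cost of waiting for exploration to end a misleading comparison. Neither tail bound is used to derive \eqref{eq:main}. They serve only to bound the first term and to show that $E[M]$ is finite.

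\section{Discussion}

Inequality \eqref{eq:main} separates the exploration schedule from the statistical comparison. Its proof applies to any nonincreasing schedule with $\sum_tp_t=\infty$ and to any rule that picks a candidate from the first $N(t)$ observations of each. It also explains the role of the exponent $1/2$ in the schedule. Exploring costs order $T^{1-\bbar}$ and waiting costs at most order $T^{\bbar}$, so the second term is absorbed by the first when $\bbar\le1/2$. On the statistical side, the exponential tails enter only through the moments of one finite order $q$ in lemma \ref{lemma:moments}. We have made no attempt to optimize the constant $C$.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2017)]{agarwal2017}
A.~Agarwal, H.~Luo, B.~Neyshabur, and R.~E. Schapire.
\newblock Corralling a band of bandit algorithms.
\newblock In \emph{Conference on Learning Theory}, pages 12--38, 2017.

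\bibitem[Arora et~al.(2020)]{arora2020}
R.~Arora, T.~V. Marinov, and M.~Mohri.
\newblock Corralling stochastic bandit algorithms.
\newblock arXiv:2006.09255, 2020.

\bibitem[Auer et~al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer.
\newblock Finite-time analysis of the multiarmed bandit problem.
\newblock \emph{Machine Learning}, 47:235--256, 2002.

\bibitem[Bibaut et~al.(2020)]{bibaut2020}
A.~F. Bibaut, A.~Chambaz, and M.~J. van~der Laan.
\newblock Rate-adaptive model selection over a collection of black-box contextual bandit algorithms.
\newblock arXiv:2006.03632, 2020.

\bibitem[Cutkosky et~al.(2020)]{cutkosky2020}
A.~Cutkosky, A.~Das, and M.~Purohit.
\newblock Upper confidence bounds for combining stochastic bandits.
\newblock arXiv:2012.13115, 2020.

\bibitem[Dharmadhikari et~al.(1968)]{dfj1968}
S.~W. Dharmadhikari, V.~Fabian, and K.~Jogdeo.
\newblock Bounds on the moments of martingales.
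\newblock \emph{Annals of Mathematical Statistics}, 39(5):1719--1723, 1968.

\bibitem[Helmbold and Panizza(1997)]{helmbold1997}
D.~Helmbold and S.~Panizza.
\newblock Some label efficient learning results.
\newblock In \emph{Conference on Computational Learning Theory}, pages 218--230, 1997.

\bibitem[Helmbold et~al.(2000)]{helmbold2000}
D.~Helmbold, N.~Littlestone, and P.~M. Long.
\newblock Apple tasting.
\newblock \emph{Information and Computation}, 161(2):85--139, 2000.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari.
\newblock \emph{Bandit Algorithms}.
\newblock Cambridge University Press, 2020.

\bibitem[Lee et~al.(2021)]{lee2021}
J.~N. Lee, A.~Pacchiano, V.~Muthukumar, W.~Kong, and E.~Brunskill.
\newblock Online model selection for reinforcement learning with function approximation.
\newblock In \emph{International Conference on Artificial Intelligence and Statistics}, 2021.

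\bibitem[Marinov and Zimmert(2021)]{marinov2021}
T.~V. Marinov and J.~Zimmert.
\newblock The Pareto frontier of model selection for general contextual bandits.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Pacchiano et~al.(2020a)]{pacchiano2020a}
A.~Pacchiano, M.~Phan, Y.~Abbasi-Yadkori, A.~Rao, J.~Zimmert, T.~Lattimore, and C.~Szepesv\'ari.
\newblock Model selection in contextual stochastic bandit problems.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2020a.

\bibitem[Pacchiano et~al.(2020b)]{pacchiano2020b}
A.~Pacchiano, C.~Dann, C.~Gentile, and P.~Bartlett.
\newblock Regret bound balancing and elimination for model selection in bandits and RL.
\newblock arXiv:2012.13045, 2020b.

\end{thebibliography}

\appendix

\section{Proof of theorem \ref{thm:main}}\label{section:proof}

We write $\|\cdot\|_q$ for the $L^q$ norm. The symbol $\lesssim$ hides a factor that depends only on the constants of the problem, and on $q$ where it appears. The first lemma restates the assumptions in terms of moments, and is proved in appendix \ref{section:moments}.

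\begin{lemma}[Moments]\label{lemma:moments}
For every even integer $q\ge2$, every $j\in[J]$ and every $n\ge1$,
\[
\|\Rbar(j,n)-R^*_j\|_q\lesssim n^{-\beta_j}
\qquad\text{and}\qquad
\|\Rhat(j,n)-\Rbar(j,n)\|_q\lesssim n^{-1/2+1/q}.
\]
\end{lemma}

Recall from subsection \ref{subsection:comments} that $M$ is the number of misleading sample sizes.

\begin{lemma}[Few sample sizes are misleading]\label{lemma:few}
$E[M]\lesssim1$.
\end{lemma}

\begin{proof}
Fix $j^*\in\mathcal{J}(1)$. Let $a:=\min(c_1,\Delta)$, and let $\gamma$ be the largest $\beta_j$ with $j\in\mathcal{J}\setminus\mathcal{J}(1)$, or $0$ if there is none. Then $\gamma<\beta(1)$, and $R^*_j-R^*+c_1n^{-\beta_j}\ge an^{-\gamma}$ for all $j\notin\mathcal{J}(1)$ and $n\ge1$. If such a $j$ minimizes \eqref{eq:criterion}, then, using first $\Rbar(j,n)\ge R^*_j$ and then the comparison with $j^*$,
\begin{align*}
an^{-\gamma}&\le\Rbar(j,n)-R^*+c_1n^{-\beta_j}\\
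&\le\Rbar(j^*,n)-R^*+c_1n^{-\beta(1)}+\sum_{i=1}^J|\Rhat(i,n)-\Rbar(i,n)|=:W_n.
\end{align*}
Let $q$ be the smallest even integer with $q(\beta(1)-\gamma)\ge3$. As $\beta(1)\le1/2$, lemma \ref{lemma:moments} gives $\|W_n\|_q\lesssim n^{-\beta(1)+1/q}$. By Markov's inequality,
\[
P[n\text{ is misleading}]\le(an^{-\gamma})^{-q}\,E[W_n^q]\lesssim n^{1-q(\beta(1)-\gamma)}\le n^{-2}.
\]
Sum over $n\ge1$, and add $1$ for $n=0$.
\end{proof}

The next lemma converts the count of sample sizes into a count of rounds.

\begin{lemma}[Time spent at misleading sample sizes]\label{lemma:count}
Let $I_t:=\Ind(N(t-1)\text{ is misleading})$. Then
\[
E\Big[\sum_{t=1}^TI_t\Big]\le\frac{J^2}{p_T}\,E[M].
\]
\end{lemma}

\begin{proof}
Let $U_t$ indicate that round $t$ explores a least explored algorithm, that is, that $D(t)=1$ and $n^{\xplr}(\widehat{J}(t),t-1)=N(t-1)$. For each $n$, at most $J$ rounds have $U_t=1$ and $N(t-1)=n$, since each of them raises the exploration count of some algorithm from $n$ to $n+1$. Hence $\sum_tI_tU_t\le JM$.

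Every algorithm has been called at least $N(t-1)$ times before round $t$, so $I_t$ is $\mathcal{F}(t-1)$-measurable. Moreover, $E[U_t\mid\mathcal{F}(t-1)]\ge p_t/J\ge p_T/J$ for $t\le T$. Therefore
\[
\frac{p_T}{J}\,E\Big[\sum_{t=1}^TI_t\Big]\le E\Big[\sum_{t=1}^TI_tU_t\Big]\le J\,E[M].\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
Given $\mathcal{F}(t-1)$ and $\widehat{J}(t)$, the mean of $-Y(t)$ is the risk of the policy played. Grouping the rounds by algorithm,
\[
\pReg(T)=E\Big[\sum_{j=1}^J\sum_{n=1}^{n(j,T)}\big(R(\pi(j,n))-R^*\big)\Big].
\]
By \eqref{eq:range}, each term lies in $[0,B]$. For $j\in\mathcal{J}(1)$, we extend the inner sum up to $T$, and its expectation becomes $\pReg(j,T)$. Every other term comes from a round with $D(t)=1$ or $I_t=1$. Lemma \ref{lemma:count} thus yields \eqref{eq:main}. By lemmas \ref{lemma:moments} and \ref{lemma:few} and the definition of $p_t$,
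\[
\pReg(T)\lesssim T^{1-\beta(1)}+T^{1-\bbar}+T^{\bbar}\le3T^{1-\beta(1)},
\]
because $\beta(1)\le\bbar\le1/2$.

Finally, if $\Pi_j$ contains an optimal measurable policy, then $j\in\mathcal{J}$, and so $T^{1-\beta(1)}\le T^{1-\beta_j}$. Under the additional hypothesis, the latter is the minimax rate of $\Pi_j$, which proves the second claim.
\end{proof}

\section{Proof of the moment lemma}\label{section:moments}

We use a classical inequality \citep{dfj1968}: if $S_k=\xi_1+\dots+\xi_k$ is a martingale in $L^q$ with $S_0=0$, and $q\ge2$ is even, then
\begin{equation}\label{eq:martingale}
E[S_n^q]\le e^{2^q}m,\qquad\text{where }m:=n^{q/2}\max_{k\le n}E[\xi_k^q].
\end{equation}
With this crude constant it follows from the binomial theorem. In the expansion of $(S_{k-1}+\xi_k)^q$, the term linear in $\xi_k$ has mean zero, and $|S_{k-1}^{q-i}\xi_k^i|\le n^{-1}(S_{k-1}^q+n^{q/2}\xi_k^q)$ for $2\le i\le q$. So $E[S_k^q]+m\le(1+2^q/n)(E[S_{k-1}^q]+m)$ for $k\le n$, and iterating gives \eqref{eq:martingale}.

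\begin{proof}[Proof of lemma \ref{lemma:moments}]
Let $Z:=B^{-1}(\Rbar(j,n)-R^*_j-C_0n^{-\beta_j})_+$, which lies in $[0,1]$. For all $u>0$,
\[
P[n^{\beta_j}Z\ge u]\le C_1\exp(-C_2u^{\nu_j/\beta_j}).
\]
Indeed, for $u\le n^{\beta_j}$ this follows from $B\ge1$ and assumption \ref{assumption:concentration} with $x=un^{-\beta_j}$, and for larger $u$ the probability is zero. Integrating the tail gives $\|n^{\beta_j}Z\|_q\lesssim1$. The first bound follows, since $0\le\Rbar(j,n)-R^*_j\le C_0n^{-\beta_j}+BZ$.

Next, $n(\Rbar(j,n)-\Rhat(j,n))$ is the sum over $k\le n$ of $\xi_k:=\widetilde{Y}(j,k)+R(\pi(j,k))$. These are martingale differences for the filtration generated by the triples of $j$. By \eqref{eq:martingale}, the second bound follows once we show that $E[\xi_k^q]\lesssim k$.

This is immediate if assumption \ref{assumption:noise} is understood to make each $\xi_k$ sub-Gaussian, as it is in the original proof. As stated, however, the assumption concerns a mixture over the choice of the master, so we condition on that choice. Let $H_k\in\mathcal{F}(k)$ be the event that rounds $1,\ldots,k$ all explore $j$, with $H_0$ the sure event. Then $H_k\subset H_{k-1}$ and $P[H_k\mid H_{k-1}]=p_k/J$. Given $H_k$, these rounds form a run of $j$ on its own, so by section \ref{section:algorithm} the law of $\xi_k$ is unchanged. On $H_k$ we also have $|\xi_k|\le|\varepsilon_k|+B$, because $R(\pi(j,k))$ and $-E[Y(k)\mid\mathcal{F}(k-1)]$ both lie in $[R^*,R^*+B]$. Since assumption \ref{assumption:noise} bounds the conditional moments of $\varepsilon_k$,
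\[
E[\xi_k^q]=E[\xi_k^q\mid H_k]\le\frac{J}{p_k}\,E\big[(|\varepsilon_k|+B)^q\mid H_{k-1}\big]\lesssim\frac1{p_k}\lesssim k.\qedhere
\]
\end{proof}

\end{document}
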